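# Lower Bounds for Parity and Streett Games with Decrement-Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fijalkow and Zimmermann showed that parity games with costs are no harder than parity games, and they suggested allowing edges that decrease the cost. We show how far their results survive this extension. Let edges have costs in $\{-1,0,1\}$, and charge each request the net cost accumulated until its first answer. Then parity games with a single cost function are EXPTIME-complete, and the first player may need infinite memory. If each odd color is measured by one of two cost functions, the games are undecidable, already for ten odd colors. Streett games with a single cost function remain in EXPTIME.

We also consider charging each request for its cheapest answer, which is the same thing when there are no decrements. Under this reading, parity games with one cost function reduce to parity games in polynomial time, while Streett games with seven pairs and one cost function per pair are undecidable.

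## 1. Introduction

The parity and Streett conditions ask that almost all requests be answered, but not how soon. Finitary conditions [8] add that the waiting times must be bounded by some constant. The cost conditions of Fijalkow and Zimmermann [11] cover both cases: edges carry non-negative costs, and the cost between requests and answers must be bounded. For parity games this generality is free. Player 0 has positional winning strategies, and the games reduce to classical parity games. Streett games with costs are EXPTIME-complete, even when each pair has its own cost function.

The last direction proposed in [11] is to add decrement-edges, which model a resource that can be replenished. In that paper, the cost of a request is written as a minimum over all its answers and explained as the cost up to its first answer. With decrements these two readings differ. We mainly study the first-answer reading, for which we prove the following.

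1. Parity games with one cost function are EXPTIME-hard (Theorem 3.3). Hence, unconditionally, they have no polynomial-time reduction to parity games.
2. Parity games with two cost functions and ten odd colors are undecidable (Theorem 4.4). Without decrements, any number of cost functions can be handled in exponential time [11].
3. Parity and Streett games with one cost function are in EXPTIME (Theorem 5.4). So the first bound is tight, and two is the least number of cost functions that gives undecidability.

Under the cheapest-answer reading, parity games with one cost function are again equivalent to parity games (Theorem 6.1). Streett games with one cost function per pair are undecidable under both readings (Theorem 6.2).

Both main lower bounds exploit the fact that a cost can be taken back. Player 1 can raise the cost, have one particular request answered, and then let Player 0 restore the cost before the larger requests are answered. Thus he can inspect single open requests, whereas in the one-function games of [11] only the largest open request matters. With two cost functions, open requests also serve as markers on a line, and Player 1 can check ratios of distances between markers.

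The closest earlier work is on parity games with weights, by Schewe, Weinert, and Zimmermann [17]. They allow negative weights, but bound the *amplitude*, which is the largest absolute value of the accumulated weight while a request is open. An amplitude cannot be taken back. Their games are in NP ∩ coNP, and Player 0 wins them with finite memory. Deciding whether a *given* bound can be met is PSPACE-complete for parity games with costs [19] and EXPTIME-complete for parity games with weights [17]. Our lower bounds concern the existence of any bound at all. We know of no earlier results on this question for net costs. Undecidability is known for other multi-dimensional objectives, such as total payoff [7] and Boolean combinations of mean-payoff conditions [18].

We borrow several ideas. Storing a tape in open requests and verifying it by challenges comes from the hardness proof for request-response games [9]. The order in which we reuse registers is the familiar recursive pebbling schedule (cf. [2]). The encoding of two counters in one number is Minsky's [14], and checking it in side games is common for weighted timed games [3]. The ticks in Section 5 are a form of the alternating-color technique [12], which was adapted to costs in [20]. Lemma 5.1 is a two-sided analogue of the capacity bounds for energy parity games [6, 1].

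Section 2 introduces the games. Sections 3 and 4 contain the main lower bounds, and Section 5 the matching upper bound. Section 6 treats cheapest answers.

## 2. Definitions

We write $[n]=\{0,\dots,n-1\}$. An *arena* $(V,V_0,V_1,E)$ is a finite directed graph without terminal vertices whose vertices are divided between Player 0 (she) and Player 1 (he). Plays, strategies, and finite-state strategies are defined as usual [11]. *Solving* a game means deciding whether Player 0 wins from a given vertex.

A *cost function* is a map $\mathrm{Cst}\colon E\to\{-1,0,1\}$. The cost of a finite path is the sum of the costs of its edges.

### 2.1. Winning Conditions

Fix pairs $(Q_c,P_c)_{c\in[d]}$ of vertex sets and a cost function $\mathrm{Cst}_c$ for each pair. In a play $\rho$, a position $k$ with $\rho_k\in Q_c$ is a *request* of pair $c$. Its *answers* are the positions $k'\ge k$ with $\rho_{k'}\in P_c$. A request is *open* until its first answer $k'$, and its *cost* is
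$$\mathrm{Cst}_c(\rho_k\cdots\rho_{k'}).$$
A request without an answer has cost $\infty$. Player 0 wins $\rho$ if there is a $b\in\mathbb N$ such that all but finitely many requests have cost at most $b$. We call this a *Streett game with decrements*. It has *$j$ cost functions* if at most $j$ of the functions $\mathrm{Cst}_c$ are distinct.

A *parity game with decrements* is the special case given by a coloring $\Omega\colon V\to\mathbb N$. It has one pair for each odd color $c$, requested by the vertices of color $c$ and answered by the vertices of larger even color.

The *cheapest cost* of a request is the infimum of $\mathrm{Cst}_c(\rho_k\cdots\rho_{k'})$ over all its answers $k'$. Using it in place of the cost gives the *cheapest-answer reading*. We use this reading only where we say so. If no edge has cost $-1$, both readings give the cost-parity and cost-Streett conditions of [11].

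**Example 2.1.** Take a cycle $v_0v_1v_2v_3$ with colors $1,0,1,2$ and edges of cost zero. Player 1 owns $v_1$, which has a self-loop of cost $1$. Player 0 owns $v_2$, which has a self-loop of cost $-1$. She wins by taking her loop as often as he has just taken his. If he stays at $v_1$ forever, only one request is unanswered.

A strategy of hers with $s$ memory states either stays at $v_2$ forever at some point, which loses, or takes the loop at most $s$ times per visit. In the latter case, Player 1 takes his loop $s+n$ times on his $n$-th visit. Then every answer to the $n$-th request at $v_0$ comes at cost at least $n$. So Player 0 needs infinite memory under both readings.

### 2.2. Describing Arenas by Programs

We present parity games with one or two cost functions as programs. Variables of finite range are stored in the vertices. Unless stated otherwise, vertices have color $0$ and edges have cost zero.

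The odd colors $f\ge5$ are called *flags*. The instructions `raise f`, `answer ≤ f`, and `answer < f` visit a vertex of color $f$, $f+1$, and $f-1$, respectively. The instruction `answer all` visits an even color above all flags.

Let $z$ be an integer vector with one entry per cost function. There are two kinds of loops.

- `Player 1 repeats z` is a cycle of total cost $z$ through a vertex of Player 1. He may leave after any number of traversals, including zero, or stay forever.
- `Player 0 repeats z` is such a cycle through a vertex of Player 0, and is used only if some entry of $z$ is non-positive. Her vertex has color $1$ if the first entry is non-positive, and color $3$ otherwise. Color $1$ is measured by the first cost function and color $3$ by the second. The exit leads to a vertex of color $4$.

If Player 0 stays in one of her loops forever, she loses. If she leaves, the requests raised in the loop have cost at most $0$, and no flag is affected. From now on we therefore assume that she leaves all her loops, and we ignore colors $1$ and $3$ in them.

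Each program has a label `start`. A *round* is the part of a play from one visit to `start` until the next, or the rest of the play if there is no next visit.

## 3. Parity Games with One Cost Function

In this section, we simulate alternating polynomial space, which equals EXPTIME [5]. The difficulty is that requests cannot be closed individually, since answering a flag also answers all smaller ones. So a tape cell cannot be overwritten. Instead, we copy the whole tape to a fresh register in each step, and we recycle registers in the order of a binary counter.

Fix a language in EXPTIME and an alternating one-tape machine for it, with tape alphabet $\Sigma$. We may assume that on input $w$ the machine uses $p$ cells and halts on every branch after at most $2^m-2$ steps, where $p$ and $m\ge2$ are polynomial in $|w|$. We also assume that every non-halting state has a transition for every symbol and that the head never leaves $[p]$. Player 0 owns the existential states and Player 1 the universal ones. Pad $w$ with blanks to length $p$.

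The flags are the triples $(r,i,a)\in[m]\times[p]\times\Sigma$, numbered $5,7,9,\dots$ in lexicographic order. *Register* $r$ consists of the flags with first component $r$. The game $\mathcal G_w$ is given by the following program, where $q$ is the state of the machine and $j$ its head position.

```
start:   raise (0,i,w_i) for every i in [p]
         r := 0;  q := initial state;  j := 0

step:    if q is accepting, go to a sink of color 0
         if q is rejecting, go to a sink of color 1
         Player 0 picks a register r' ≠ r
         for i = 0,...,p-1:
            Player 0 announces a symbol a
            Player 1 may pick a' ≠ a and go to test(r,i,a')
            if i = j: the owner of q picks a transition for (q,a),
                      with new state q', symbol a'', head position j'
            else:     a'' := a
            raise (r',i,a'')
         answer < (smallest flag of register r')
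         (r,q,j) := (r',q',j');  go to step

test(f): answer < f
         Player 1 repeats +1
         answer ≤ f
         Player 0 repeats -1
         answer all;  go to start
```

The arena has polynomial size and can be built in polynomial time. Its only edges of non-zero cost lie in the tests. No flag is open at the beginning of a round.

**Lemma 3.1.** *If the machine accepts $w$, then Player 0 wins $\mathcal G_w$ from `start`.*

*Proof.* Player 0 maintains the following invariant at the $t$-th visit to `step` in a round, for $t=1,2,\dots$.

- There is a configuration $C$, reached after $t-1$ steps and leading to acceptance, with state $q$ and head position $j$.
- The open flags of register $r$ are exactly the flags $(r,i,a)$ such that cell $i$ of $C$ holds $a$.
- The registers that contain an open flag are the positions of the ones in the binary expansion of $t$, and $r$ is the lowest of them.

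The invariant holds for $t=1$. If $C$ is not halting, then $t<2^m-1$, so one of the $m$ lowest bits of $t$ is zero. Player 0 picks the lowest such position as $r'$. This register has no open flag and differs from $r$. She announces the true symbols, and in existential states she picks a transition that leads to acceptance. Register $r'$ then holds exactly the next tape. Answering the registers below $r'$ turns the expansion of $t$ into that of $t+1$, so the invariant is restored. In particular, the sink of color $1$ is never reached.

Suppose Player 1 enters `test(f)`. Then $f$ is not open. The open flags below $f$ are answered with cost $0$, and `answer ≤ f` closes no further request. Player 0 takes as many decrements as Player 1 took increments, so the remaining flags are answered with cost $0$ as well.

Hence every answered request has cost at most $0$. A request remains unanswered only if the play ends in the sink of color $0$ or in the loop of Player 1. In both cases the play contains only finitely many requests. ∎

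**Lemma 3.2.** *If the machine rejects $w$, then Player 1 wins $\mathcal G_w$ from `start`.*

*Proof.* In each round, Player 1 keeps track of a configuration $C$ that does not lead to acceptance. His invariant at `step` is that $q$ and $j$ agree with $C$, and that all flags of register $r$ describing the tape of $C$ are open. Other flags may be open too.

If Player 0 announces all symbols of $C$ correctly, he does not interrupt her. In universal states he picks a transition that does not lead to acceptance. The flags raised in register $r'$ are not affected by answering the lower registers, so the invariant is preserved. If this continues, the play reaches the sink of color $1$ and he wins.

Otherwise, she announces a wrong symbol for some cell $i$. Let $a'$ be the true symbol. The flag $(r,i,a')$ is still open, as no flag is answered inside the `for` loop. Player 1 tests it and takes $n$ increments, where $n$ is the number of the current round. This request gets cost $n$. If this happens in every round, there are requests of arbitrarily large finite cost, and he wins. ∎

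Together, the two lemmas give our first lower bound.

**Theorem 3.3.** *Solving parity games with decrements and one cost function is EXPTIME-hard.*

By the time hierarchy theorem, there is thus an $\varepsilon>0$ such that no algorithm solves all such games of size $n$ in time $O(2^{n^\varepsilon})$. Parity games can be solved in quasi-polynomial time [4], so we obtain the following.

**Corollary 3.4.** *No polynomial-time algorithm with an oracle for parity games solves parity games with decrements and one cost function.*

## 4. Parity Games with Two Cost Functions

In this section, we reduce from the halting problem for two-counter machines [14]. The bound $b$ is not fixed in advance, so Player 0 can get away with any bounded error. We therefore let Player 1 choose a large unit of length, and we store both counters in a single multiple of this unit.

### 4.1. Multiplication Games

A *multiplication game* is a finite flow chart acting on a rational variable $x$ with initial value $1$. Each node is one of the following:

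- a choice between successor nodes, made by one of the players;
- an update $x:=\lambda x$ with $\lambda\in\{2,3,\frac12,\frac13\}$;
- an assertion $x\ge1$ or $x\le1$.

Player 1 wins if some assertion fails, and Player 0 wins otherwise.

**Lemma 4.1.** *From a two-counter machine, started with empty counters, one can compute a multiplication game with the following properties.*

1. *If the machine does not halt, Player 0 has a winning strategy under which $x$ is always an integer.*
2. *If it halts, there is a $K$ such that Player 1 can make an assertion fail within $K$ moves. At that point $|x-1|\ge3^{-K}$.*

*Proof.* We represent the counter values $(c_1,c_2)$ by $x=2^{c_1}3^{c_2}$, so increments are multiplications.

For a non-empty $S\subseteq\{2,3\}$, the subgame $\mathrm{Check}(S)$ lets Player 0 choose repeatedly between two options. She may divide $x$ by an element of $S$, after which $x\ge1$ is asserted. Or she may stop, after which both $x\ge1$ and $x\le1$ are asserted and the game idles forever. If $x$ is a possibly empty product of elements of $S$, she wins while keeping $x$ integral. Otherwise $x$ never becomes $1$, and an assertion fails after finitely many moves.

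At an instruction "if $c_1=0$ go to $\ell$, else decrement $c_1$ and go to $\ell'$", Player 0 picks the branch. In the first branch, Player 1 chooses between $\mathrm{Check}(\{3\})$ and $\ell$. In the second, $x$ is halved and he chooses between $\mathrm{Check}(\{2,3\})$ and $\ell'$. The second counter is treated symmetrically. The halting instruction is a loop that doubles $x$ and asserts $x\le1$.

If the machine does not halt, Player 0 wins by always picking the correct branch. If it halts, Player 1 enters the check after her first wrong choice, or else wins in the halting loop. König's lemma yields $K$. After at most $K$ moves, the denominator of $x$ is at most $3^K$, which gives the last claim. ∎

### 4.2. The Reduction

Fix a game from Lemma 4.1. We use eight flags, in the order
$$f_2<f_1<g_2<g_1<e_1<o_2<o_1<e_2,$$
where the subscript names the cost function of the flag. Together with colors $1$ and $3$, these are ten odd colors.

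The *position* is the vector of the two costs accumulated in the current round. Outside the tests, and between loop traversals, it has the form $(u,-u)$, and we say that the play is *at* $u$. Two flags $y_1,y_2$ raised at $s$ act as a marker. If both are answered at $u$, their costs are $u-s$ and $s-u$.

The marker $o$ is the origin, $e$ marks the unit $N$, and the value $x$ is represented by being at $xN$. The instruction `walk` lets Player 0 choose $z=(1,-1)$ or $z=(-1,1)$ and then repeat $z$. Choice nodes of the multiplication game become vertices of the same player. The rest of the game $\mathcal G$ is as follows, where $k\in\{2,3\}$ and $y\in\{f,g\}$.

```
start:        raise o1, o2;  Player 1 repeats (1,-1);  raise e1, e2
              go to the initial node

x := λx:      raise f1, f2;  walk
              if λ = k:   Player 1 may go to atmost(f,k) or atleast(f,k)
              raise g1, g2;  walk;  answer ≤ f1
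              if λ = 1/k: Player 1 may go to atmost(g,k) or atleast(g,k)
              walk;  answer ≤ g1

assert x ≤ 1: Player 1 may go to the test
                 [ answer ≤ e1;  go to finish ]
assert x ≥ 1: Player 1 may go to the test
                 [ Player 0 repeats (-1,0);  answer ≤ e2;  go to finish ]

atmost(y,k):  answer ≤ y2;  Player 0 repeats (-(k-1),k);  answer ≤ y1
              Player 0 repeats (-1,0);  answer ≤ o2;  go to finish

atleast(y,k): Player 0 repeats (-k,k-1);  answer ≤ o1;  go to finish

finish:       Player 0 repeats (-1,-1);  answer all;  go to start
```

Let $N\ge0$ be the number of traversals of Player 1's loop in the current round. When `atmost(y,k)` or `atleast(y,k)` is entered, the open flags are exactly those of $y$, $e$, and $o$. These two tests compare the current position with $k$ times the position of $y$.

**Lemma 4.2.** *Suppose one of these two tests is entered at $u$, and $y$ was raised at $s$.*

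1. *If $u=ks$ and $s\ge0$, Player 0 can ensure that all open flags get cost at most $0$.*
2. *Let $b\ge0$. If $u-ks>5b$, some request gets cost greater than $b$ in `atmost(y,k)`. If $ks-u>5b$, some request gets cost greater than $b$ in `atleast(y,k)`.*

*Proof.* (1) In `atmost`, the flag $y_2$ gets cost $s-ks\le0$. Player 0 takes her first loop $s$ times and reaches $(s,0)$, where $y_1$ gets cost $0$. She takes her second loop $s$ times and reaches $(0,0)$, where $e_1$ gets cost $-N$ and $o_2$ gets cost $0$.

In `atleast`, she takes the loop $s$ times and reaches $(0,-s)$. There, $y_2,y_1,e_1,o_2,o_1$ get costs $0,-s,-N,-s,0$. In `finish` she can always descend far enough for the remaining flags.

(2) Let $t$ be the number of traversals of her first loop. In `atmost`, the costs of $y_1$ and $o_2$ are
$$\alpha=u-(k-1)t-s\qquad\text{and}\qquad\beta=-u+kt,$$
because her second loop does not change the second coordinate. Hence $k\alpha+(k-1)\beta=u-ks$.

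In `atleast`, the costs of $o_1$ and $y_2$ are
$$\alpha=u-kt\qquad\text{and}\qquad\beta=-u+(k-1)t+s,$$
so $(k-1)\alpha+k\beta=ks-u$. In both cases, $\alpha,\beta\le b$ would bound the left-hand side by $(2k-1)b\le5b$. ∎

**Lemma 4.3.** *Player 0 wins $\mathcal G$ from `start` if and only if the machine does not halt.*

*Proof.* Suppose the machine does not halt. In each round, Player 0 follows the strategy of Lemma 4.1(1) and is at $xN$ at every node. At an update, she walks to $\lambda xN$, back to $xN$, and again to $\lambda xN$. These are non-negative integers. The markers $f$ and $g$ are answered where they were raised, so their flags get cost $0$. If Player 1 enters `atmost` or `atleast`, then Lemma 4.2(1) applies.

All assertions reached are true. In the test for $x\le1$, the flag $e_1$ gets cost $xN-N\le0$. In the test for $x\ge1$, she moves to $(0,-xN)$. There $e_2$ gets cost $N-xN\le0$, and the other three flags get non-positive costs too.

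Thus every answered request has cost at most $0$. A round that ends leaves no request open, and a round that does not end leaves at most four requests unanswered. So she wins.

Now suppose the machine halts, and let $K$ be as in Lemma 4.1(2). In round $b=1,2,\dots$, Player 1 picks $N=3^{2K+2}b$ and follows his strategy for the multiplication game. Whenever he can enter a ratio test with $|u-ks|>5b$, he enters the one given by Lemma 4.2(2). Otherwise he enters the test at the first failing assertion. Every round ends. We claim that round $b$ contains a request of cost greater than $b$, which implies that he wins.

Assume it does not. By Lemma 4.2(2), he enters no ratio test in this round. Consider an update that begins at $u$, raises $g$ at $s$, answers $f$ at $u'$, and answers $g$ at $s'$. The costs of the markers give $|u'-u|\le b$ and $|s'-s|\le b$. If $\lambda=k$, then $|s-ku|\le5b$. If $\lambda=1/k$, then $|u'-ks|\le5b$, and hence $|s-u/k|\le3b$. In both cases,
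$$|s'-\lambda u|\le6b.$$
Since $\lambda\le3$, induction shows that after $t$ updates the play is at some $u$ with $|u-xN|\le3b(3^t-1)$.

At the failing assertion we have $|x-1|N\ge3^{K+2}b$, while $|u-xN|<3^{K+1}b$. If the assertion is $x\le1$, then $e_1$ gets cost $u-N>b$. If it is $x\ge1$, then $e_2$ gets cost $N-u>b$. Both contradict the assumption. ∎

**Theorem 4.4.** *Solving parity games with decrements is undecidable, even with two cost functions and ten odd colors. The same therefore holds for Streett games with decrements, two cost functions, and ten pairs.*

## 5. Solving Games with One Cost Function via Classical Games

In this section, we match Theorem 3.3 and show that one cost function does not suffice for undecidability. We let the players report the movement of the cost themselves. Player 0 must report large rises, and Player 1 must report large falls. We first show that "large" can be replaced by an explicit number.

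For a play $\rho$, its *height* at position $t$ is $h(t)=\mathrm{Cst}(\rho_0\cdots\rho_t)$.

### 5.1. Signal Games

A *signal game* consists of an arena with $n$ vertices, a cost function, a set of *tick* vertices, a set of *pardon* vertices, and a condition $\Phi$ that depends only on the set of vertices visited infinitely often.

A play *escapes upwards* if it has finitely many ticks and $h(t)\to\infty$. It *escapes downwards* if it has finitely many pardons and $h(t)\to-\infty$. Player 1 wins the plays that escape upwards, and Player 0 wins those that escape downwards. Any other play is won by Player 0 if and only if it satisfies $\Phi$. This condition is Borel, so signal games are determined [13].

The *level* of a play starts at $0$. It is reset to $0$ at every tick. Otherwise, an edge $e$ changes it from $x$ to $\max(0,x+\mathrm{Cst}(e))$. The cost of an infix without ticks is at most the level at its end. The *dual level* is defined in the same way from pardons and $-\mathrm{Cst}$.

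**Lemma 5.1.** *If Player 0 wins a signal game from a vertex, she has a winning strategy that keeps the level at most $n^2$. If Player 1 wins, he has a winning strategy that keeps the dual level at most $n^2$.*

*Proof.* By symmetry it suffices to treat Player 0. Let $\sigma$ be a winning strategy for her.

A *phase* of a play is a maximal interval of positions with positive level. A phase contains no tick. Within a phase, the level equals $h(t)-h_0$, where $h_0$ is the height just before the phase.

Besides the real play, Player 0 maintains a *shadow* play prefix that is consistent with $\sigma$ and ends in the current vertex. Each real move is appended to the shadow. Suppose the real play is then in a phase, at vertex $v$ with level $x$, and let $S$ be the set of vertices it has visited in this phase so far. A *detour* is a path from $v$ to $v$ such that

- appending it keeps the shadow consistent with $\sigma$,
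- it visits only vertices of $S$,
- its cost is positive, and each of its prefixes has cost greater than $-x$.

She appends detours to the shadow as long as one exists. Then, if it is her turn, she moves as $\sigma$ prescribes for the shadow.

Let $\gamma$ be the total cost of the detours completed so far. It never decreases. Outside detours, it is the difference between the shadow height and the real height. Throughout a phase, also inside detours, the shadow height exceeds $h_0+\gamma$.

*Each phase has finitely many detours.* Otherwise the shadow becomes an infinite play consistent with $\sigma$. This play has finitely many ticks, and its heights tend to infinity because $\gamma$ does. So it escapes upwards, which is impossible. In particular, the new strategy is well defined.

*The level never exceeds $n^2$.* Otherwise, consider the first positions in some phase at which the level is $1,2,\dots,n^2+1$. The sets $S$ at these positions form a chain of non-empty sets, so they take at most $n$ values. Hence two of these positions, $t<t'$, have the same vertex $v$ and the same set $S$. Let $x$ be the level at $t$.

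Consider the path added to the shadow after the last detour at $t$, up to and including the real move to $t'$. It leads from $v$ to $v$, stays in $S$, and keeps the shadow consistent with $\sigma$. Its cost is positive, since the level has grown and $\gamma$ has not decreased. With $\gamma$ taken at its start, it begins at height $h_0+x+\gamma$ and stays above $h_0+\gamma$. So it was a further detour available at $t$, a contradiction.

*The new strategy is winning.* The real play does not escape upwards, as its level is bounded. Every vertex of a detour is visited by the real play in the same phase, and each phase has finitely many detours. So the real play and its shadow visit the same vertices infinitely often. The shadow is won by Player 0. If it satisfies $\Phi$, so does the real play. If it escapes downwards, so does the real play, whose heights are at most the corresponding shadow heights. ∎

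**Corollary 5.2.** *A signal game whose condition $\Phi$ is a parity condition, or a Streett condition with $k$ pairs, reduces in polynomial time to a classical parity game, respectively to a classical Streett game with at most $k+1$ pairs.*

*Proof.* Store the level and the dual level in the vertices, up to $n^2$. If the level overflows, go to a sink won by Player 1. If the dual level overflows, go to a sink won by Player 0. One edge cannot cause both overflows. All other plays are decided by $\Phi$.

Suppose Player 0 wins the signal game and uses the strategy of Lemma 5.1. Then the level never overflows. If the dual level never overflows either, the play does not escape downwards, so it satisfies $\Phi$. Hence she wins the classical game. The argument for Player 1 is symmetric. ∎

### 5.2. The Age of a Request

Let $\mathcal G$ be a Streett game with decrements and one cost function. We extend its arena so that after every visit to a vertex of $\mathcal G$, first Player 0 may pass through a tick vertex, and then Player 1 may pass through a pardon vertex. After that, the owner of the original vertex makes a move of $\mathcal G$. The added edges have cost zero. We continue to index positions as in $\mathcal G$.

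The *age* of a request, at any later moment, is the number of ticks since the request or since the last pardon, whichever is later. Ages are capped at $2$.

Let $\mathcal H$ be any signal game played on the product of the extended arena with a finite memory. Let $\Phi$ be its condition and $M$ the square of its number of vertices.

**Lemma 5.3.**

1. *If Player 0 wins $\mathcal H$, she has a strategy in $\mathcal G$ such that every consistent play extends to a play of $\mathcal H$ that satisfies $\Phi$ and has the following property. If a request at position $k$ has age at most $1$ at position $k'$, then $h(k')-h(k)\le2M$.*
2. *If Player 1 wins $\mathcal H$, he has a strategy in $\mathcal G$ such that every consistent play extends to a play of $\mathcal H$ that violates $\Phi$ and has the following property. If a request at position $k$ has age $2$ at position $k'$, and there have been $j$ ticks so far, then $h(k')-h(k)\ge j-M$.*

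*Proof.* The winner simulates the strategy of Lemma 5.1 and supplies the signals of the opponent.

(1) Player 0 supplies a pardon at position $t$ whenever $h(t)\le h(t')$ for all $t'\le t$. If the height tends to $-\infty$, there are infinitely many pardons. So the play does not escape downwards, and it satisfies $\Phi$.

Let $t$ be the last position in $[k,k')$ with a pardon, or $t=k$ if there is none. Then $h(t)\le h(k)$. Between that pardon (or the request) and $k'$ there is at most one tick. It splits this stretch into two parts, each of cost at most $M$.

(2) Let $t_0=0$. Player 1 supplies the $j$-th tick at the first position $t_j$ with
$$h(t_j)\ge j+\max_{t\le t_{j-1}}h(t).$$
If the height tends to $\infty$, there are infinitely many ticks. So the play does not escape upwards, and it violates $\Phi$.

If the request has age $2$ at $k'$, then ticks $j-1$ and $j$ came after both the request and the last pardon. Thus $k\le t_{j-1}$, which gives $h(t_j)\ge h(k)+j$. As there is no pardon between tick $j$ and $k'$, we also have $h(k')\ge h(t_j)-M$. ∎

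**Theorem 5.4.** *Solving parity games and Streett games with decrements and one cost function is EXPTIME-complete. For a fixed number of odd colors or pairs, it is possible in polynomial time.*

*Proof.* Hardness is Theorem 3.3. For the upper bound, let $\mathcal G$ have $d$ pairs. For each pair, the memory stores the age of its oldest open request, or the fact that none is open. The oldest open request has the largest age, and these $4^d$ states are easily updated.

A *fault* is a vertex at which an open request of age $2$ is answered. Let $\Phi$ require the classical Streett condition of $\mathcal G$ and finitely many faults. This is a Streett condition with $d+1$ pairs.

If Player 0 wins $\mathcal H$, she uses Lemma 5.3(1). By $\Phi$, all but finitely many requests receive their first answer at age at most $1$. These have cost at most $2M$, so she wins $\mathcal G$.

If Player 1 wins $\mathcal H$, he uses Lemma 5.3(2). If the classical Streett condition fails, infinitely many requests are unanswered. Otherwise there are infinitely many faults. Each fault closes a request that was raised before some tick, so there are infinitely many ticks. The costs of these requests are therefore unbounded. In both cases he wins $\mathcal G$.

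By Corollary 5.2, it remains to solve a classical Streett game with $(4^d|V|)^{O(1)}$ vertices and at most $d+2$ pairs. A Streett game with $n$ vertices and $k$ pairs can be solved in time $n^{O(k)}k!$ [16], which gives both claims. ∎

## 6. Games with Cheapest Answers

In this section, we use the cheapest-answer reading. The test of Section 3 no longer works, because its final answer repairs the request under inspection. The next theorem shows that this obstacle cannot be circumvented.

**Theorem 6.1.** *Under the cheapest-answer reading, solving parity games with decrements and one cost function is polynomial-time equivalent to solving parity games. Streett games with decrements and one cost function are in EXPTIME under this reading.*

*Proof.* Parity games are the case where all costs are zero. For the converse, we use the extended arena of Section 5.2. Call an answer *good* for a request if the request has age at most $1$ at that answer. Let $\Psi$ require that all but finitely many requests have a good answer.

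First, a signal game whose condition expresses $\Psi$ has the same winner as $\mathcal G$. For Player 0, this is immediate from Lemma 5.3(1). For Player 1, Lemma 5.3(2) gives a play in which infinitely many requests have no good answer. If such a request is raised after $j$ ticks, its cheapest cost is at least $j-M$. So he wins if there are infinitely many ticks. If there are finitely many, the requests after the last tick keep age $0$, so infinitely many of them have no answer at all.

It remains to express $\Psi$ as a parity condition using polynomial memory. A request is *pending* until it receives a good answer. Let $A\in\{0,1,2\}$ be the age that a request raised at the very beginning would have. Every request has age at most $A$. Call it *senior* if its age equals $A$, and *junior* otherwise. We note three facts.

- A senior request stays senior. An answer is good for it exactly if $A\le1$.
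- Every answer is good for a junior request.
- A junior request becomes senior at the next pardon, or after two ticks at the latest.

The memory stores $A$ and, for each of the ages $0$ and $1$, the largest color of a pending junior request of that age. This information can be updated along the play.

We also let the play *emit* colors. When pending requests become senior, it emits the largest of their colors. This includes a request raised while $A=0$. When a vertex of even color is visited while $A\le1$, it emits that color. At all other times it emits $0$. A pending senior request of color $c$ gets a good answer exactly if a larger even color is emitted later. So the emitted sequence satisfies the parity condition if and only if only finitely many senior requests stay pending forever.

If there are infinitely many signals (ticks or pardons), every request becomes senior, and $\Psi$ is the parity condition on the emitted sequence. If there are finitely many, almost all requests keep age $0$, and $\Psi$ is the original parity condition.

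To combine the two cases, we also store the largest color emitted since the previous signal. A signal vertex gets this color plus a fixed even number that exceeds all original colors. The vertices of $\mathcal G$ keep their colors, and the remaining vertices get color $0$. The resulting parity condition expresses $\Psi$, and Corollary 5.2 completes the reduction.

For a Streett game, view each pair as a coloring with $2$ on $P_c$, $1$ on $Q_c\setminus P_c$, and $0$ elsewhere, and apply the construction to each pair. This gives $2^{O(d)}$ memory states and a Streett condition with $O(d)$ pairs. We conclude as in Theorem 5.4. ∎

Polynomial-time algorithms for parity games have recently been announced (see [10] and the references there). They would place the first problem of Theorem 6.1 in PTIME.

With one cost function per pair, as in the Streett games of [11], changing the reading does not restore decidability.

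**Theorem 6.2.** *Solving Streett games with decrements, seven pairs, and one cost function per pair is undecidable under both readings.*

*Proof.* Edges carry vectors in $\{-1,0,1\}^3$, and $(X,Y,Z)$ denotes their sum since the beginning of the play. Six pairs have the cost functions corresponding to $\pm X$, $\pm Y$, and $\pm Z$. The seventh has cost zero everywhere. It is requested in the loops of Player 0 and answered when she leaves them, which forces her to leave.

The vertices record which of the six pairs have an open request. At a *checkpoint* for $W\in\{X,Y,Z\}$, Player 1 may do the following for each of the two pairs of $W$: raise a request if none is open, or answer the open one. These pairs are requested and answered nowhere else.

Suppose each of $X,Y,Z$ is $0$ at all its checkpoints. Then every answered request has first-answer cost $0$, and at most six requests are unanswered. So Player 0 wins under both readings.

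Conversely, Player 1 can win under both readings whenever one of $X,Y,Z$ is unbounded on its checkpoints. For a pair measuring $U\in\{\pm X,\pm Y,\pm Z\}$, he raises a request whenever he can. He answers the $j$-th request at the first checkpoint where $U$ is at least $j$ above its value at that request, and at least its value at all earlier answers. If $U$ is unbounded from above on its checkpoints, he raises infinitely many requests, and the $j$-th has cheapest cost at least $j$.

We translate the game of Lemma 4.1 as follows.

- At `start`, for each coordinate in turn, Player 0 chooses a sign and repeats the corresponding unit vector. Checkpoints for $X$, $Y$, and $Z$ follow. Then Player 1 repeats $(1,0,0)$, say $N$ times, and the play enters the initial node.
- At an update with $\lambda=p/q$ in lowest terms, Player 0 repeats $(-q,p,-q)$, followed by a checkpoint for $X$. Then she repeats $(1,-1,1)$, followed by a checkpoint for $Y$.
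- At an assertion, Player 1 may enter a test. In it, Player 0 repeats $(0,0,-1)$ if the assertion is $x\ge1$, and $(0,0,1)$ if it is $x\le1$. A checkpoint for $Z$ follows, and the play returns to `start`.

If the machine does not halt, Player 0 uses the strategy of Lemma 4.1(1) and maintains $(X,Y,Z)=(xN,0,(x-1)N)$ at every node. She can then meet every checkpoint with value $0$, so she wins.

If it halts, Player 1 picks $N=3^{2K+2}b$ in round $b$, follows his strategy, and tests the first failing assertion. Assume that all checkpoint values in this round have absolute value at most $b$. Then $|X-N|\le b$ at the initial node, and at every node $|Y|\le b$ and $|X-Z-N|\le2b$.

Consider an update that begins with values $X$ and $Y$, in which the two loops are taken $t$ and $t'$ times. The checkpoints give $|X-qt|\le b$ and $|Y+pt-t'|\le b$. So the new value $X-qt+t'$ differs from $\lambda X$ by at most $b+2b+3b=6b$. By induction, $|X-xN|\le4b\cdot3^i-3b$ after $i$ updates.

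At the failing assertion, we therefore have $|Z-(x-1)N|<4b\cdot3^K$, while $|x-1|N\ge9b\cdot3^K$. Hence $|Z|>b$, and $Z$ has the sign of $x-1$. The loop in the test can only increase $|Z|$, which contradicts the assumption. So the checkpoint values are unbounded, and Player 1 wins. ∎

## 7. Conclusion

Decrement-edges destroy both advantages of parity games with costs. Positional strategies no longer suffice, and neither do finite-state ones. When requests are charged for their first answer, the reduction to parity games fails too, and a second cost function makes the games undecidable. Table 1 compares our results with those of [11].

| Condition | Cost functions | No decrements [11] | First answer | Cheapest answer |
|---|---|---|---|---|
| parity | one | as parity games | EXPTIME-complete | as parity games |
| Streett | one | EXPTIME-complete | EXPTIME-complete | EXPTIME-complete |
| parity | several | in EXPTIME | undecidable for two | open |
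| Streett | several | EXPTIME-complete | undecidable for two | undecidable for seven |

*Table 1. The complexity of solving games with costs. Hardness in the last entry of the second row is inherited from the case without decrements.*

Two questions remain open. The first is whether parity games with several cost functions are decidable under the cheapest-answer reading. The second is the least number of odd colors for which Theorem 4.4 holds. We have not tried to optimize the number ten.
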